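# Sharp Thresholds for Detecting Latent Communities in Network Formation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study logistic network formation with low-rank edge-wise fixed effects and covariate slopes that depend on latent communities. Ma, Su and Zhang (2022) recover the communities exactly under a restricted strong convexity (RSC) condition, when the expected degree exceeds a large unspecified multiple of $\log n$. We determine the optimal misclassification exponent and the sharp threshold for exact recovery, in the local minimax sense. Both are given by a Chernoff information in which the node's fixed effect is profiled out. One polynomial-time estimator attains them, and the exponent holds for every diverging expected degree. We replace RSC by an identification condition. When the degree is of larger order than $\log n$, we prove that RSC fails for every covariate generated by node characteristics alone. We verify our condition for such covariates, including distances.

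## 1 Introduction

People who resemble each other are more likely to be linked, but resemblance does not count equally in every part of a society. Ma, Su and Zhang (2022, henceforth MSZ) capture this with a logistic model in which the coefficient on a dyadic covariate depends on the latent communities of the two nodes. The remaining heterogeneity is a low-rank matrix of fixed effects. Their main result, Theorem 5.1, gives exact recovery when the expected degree is a sufficiently large multiple of $\log n$. It rests on an RSC condition, which they justify for covariates containing independent dyad-level noise. Two questions remain. How many links per node does recovery require? Is recovery possible when the covariate depends only on the characteristics of the two nodes, as it does in all the simulations and applications of MSZ?

For the first question, we attach to node $i$ a profiled Chernoff information $D_i$. It measures how well the node's links distinguish its community from the others when its fixed effect is free to adjust. If the expected degree is of order $d\to\infty$, our estimator misclassifies node $i$ with probability at most $e^{-D_i+o(d)}$. A matching lower bound gives the local minimax exponent and the exact constant in the recovery threshold.

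For the second question, we show that the theorem of MSZ applies to no node-generated covariate when $d/\log n\to\infty$. Ours applies to Euclidean distances in dimension two or more, with arbitrary dependence among covariates, fixed effects and communities. It also applies to scalar distances with exogenous characteristics. In addition, it allows a singular block matrix of slopes, and it implies exact recovery under the hypotheses of MSZ.

Three lines of research bear on these results. The first concerns sharp limits in block models. Abbe, Bandeira and Hall (2016) and Abbe and Sandon (2015) found exact recovery thresholds, and Zhang and Zhou (2016) and Yun and Proutière (2016) found optimal error exponents. Node heterogeneity is treated by Gao et al. (2018), Gao, Ma and Yuan (2022) and Dreveton et al. (2025). Closest to our exponent is the work of Esmaeili and Nosratinia (2023), whose threshold minimizes a Chernoff–Hellinger divergence over a finite-valued nuisance label. Arts (2026) obtains a sufficient constant by profiling out degree parameters, and Gaudio and Jin (2026) let edge laws depend on observed distances. None of these papers has to separate community-specific slopes from an unknown low-rank term.

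The second line concerns networks with covariates. Huang, Sun and Feng (2018), Ma, Ma and Yuan (2020) and Fan, Ge and Hou (2025) take the covariate coefficients to be common to all nodes. Kitamura and Laage (2024) let block probabilities vary nonparametrically with covariates, without low-rank fixed effects. For the model of MSZ, we know of no earlier sharp threshold or optimal exponent.

The third line concerns computation. RSC is the usual basis for nuclear norm methods in panels (Chernozhukov et al., 2018; Moon and Weidner, 2018; Zeleneev and Zhang, 2025). We avoid it by using convex optimization only to estimate the log-odds, and separating slopes from fixed effects afterwards. Three tools are borrowed. Max-norm estimation and its analysis by Grothendieck's inequality follow Cai and Zhou (2013) and Guédon and Vershynin (2016). Exhaustive sampling comes from Goldreich, Goldwasser and Ron (1998) and Arora, Karger and Karpinski (1999). Leave-one-out refinement with label alignment comes from Gao et al. (2017).

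Section 2 sets up the model and Section 3 describes the estimator. Section 4 states the main results. Section 5 verifies the identification condition and compares it with RSC, and Section 6 concludes. All proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\iota$ for the vector of ones, and $\odot$ for the entrywise product. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $\psi(s)=\log(1+e^s)$ and $\Lambda=\psi'$. The number of misclassified nodes is
$$\mathcal L(\tilde g,g)=\min_\pi\#\{i:\tilde g_i\ne\pi(g_i)\},$$
where $\pi$ ranges over permutations of the labels. Unless stated otherwise, positive constants $c,C$ depend only on the quantities $M,K,r,p$ introduced below, and may change from line to line.

## 2 The Model and Basic Assumptions

### 2.1 The Model

We observe a symmetric adjacency matrix $Y$ with zero diagonal and covariates $W_{ij}=W_{ji}\in\mathbb R^p$. We condition on the covariates. For $i<j$ the links are independent, with
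$$\mathbb P(Y_{ij}=1)=\Lambda(\eta^*_{ij}),\qquad \eta^*_{ij}=\tau+\Theta^*_{ij}+W_{ij}^\top B^*_{g_i^*g_j^*}.\tag{2.1}$$
Here $g_i^*\in[K]$ is the community of node $i$, $B^*_{kl}=B^*_{lk}\in\mathbb R^p$ are the slopes, and $\Theta^*$ holds the fixed effects. All parameters are unknown and may vary with $n$. The diagonal vectors $W_{ii}$ may be given any bounded values. Put $\zeta=e^\tau$ and $d=n\zeta$.

### 2.2 Basic Assumptions

**Assumption 1.** The numbers $p\ge1$, $K\ge2$, $r\ge0$, $M\ge2$ and $R\in(0,M]$ are fixed and known.

1. $\tau\le M$, $d\to\infty$, $\|W_{ij}\|\le M$ and $\|B^*_{kl}\|\le M$.
2. $\Theta^*=VSV^\top$, where $V^\top V=nI_r$ and $S$ is diagonal with $|S_{aa}|\ge1/M$. With $v_i^\top$ the $i$-th row of $V$, the vectors $u_i^*=Sv_i$ satisfy $\|u_i^*\|\le R$. Also $|n^{-2}\sum_{i,j}\Theta^*_{ij}|\le Md^{-1/2}$.
3. Each community has at least $n/M$ members, and $\max_l\|B^*_{kl}-B^*_{k'l}\|\ge1/M$ for $k\ne k'$.

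The bound on $u_i^*$ says that each row of $\Theta^*$ has mean square at most $R^2$. It implies $|S_{aa}|\le M$ and $\|v_i\|\le M^2$. The last condition in part 2 relaxes the zero-sum normalization of MSZ. Expected degrees are of order $d$.

Let $\mathcal F$ be the set of parameters $(\tau',S',a,B',g')$ with $\tau'\in\mathbb R$, $S'$ diagonal with entries in $[-M,M]$, $a_i\in\mathbb R^r$, $\|a_i\|\le M^2$, $B'$ symmetric, $\|B'_{kl}\|\le M$ and $g'\in[K]^n$. Such a parameter has log-odds
$$\eta'_{ij}=\tau'+a_i^\top S'a_j+W_{ij}^\top B'_{g_i'g_j'}.$$
The true parameter belongs to $\mathcal F$. Define
$$\omega_n(\delta)=\sup\Big\{\frac1n\Big(\sum_{i,j}\|B'_{g'_ig'_j}-B^*_{g^*_ig^*_j}\|^2\Big)^{1/2}:\ (\tau',S',a,B',g')\in\mathcal F,\ \|\eta'-\eta^*\|_F\le\delta n\Big\}.$$

**Assumption 2.** $\lim_{\delta\downarrow0}\limsup_n\omega_n(\delta)=0$.

In words, parameters with nearly the true log-odds have nearly the true slopes. Section 5 gives primitive conditions. Some assumption of this kind is unavoidable.

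**Example 1.** Let $W_{ij}=|X_i-X_j|$. Place pairs of nodes on an equally spaced grid in $[-1,1]$ that avoids zero, and give the two members of each pair opposite labels $\sigma_i=\pm1$. Set
$$\sigma_i'=\sigma_i\operatorname{sign}(X_i),\qquad\Theta_{ij}=-\sigma_i\sigma_j(|X_i|+|X_j|)\mathbf 1\{X_iX_j<0\}.$$
Then $\Theta_{ij}+W_{ij}\sigma_i\sigma_j=-\Theta_{ij}+W_{ij}\sigma_i'\sigma_j'$. Both parameters satisfy Assumption 1 with $r=4$. They generate the same network distribution, although their labels disagree on about half of the nodes.

### 2.3 The Profiled Chernoff Information

A *type* is a pair $\xi=(u,k)$ in $\Xi=\{u\in\mathbb R^r:\|u\|\le R\}\times[K]$. The true types are $\xi_i^*=(u_i^*,g_i^*)$. If node $i$ had type $\xi$, its log-odds would be
$$\eta_{ij}(\xi)=\tau+u^\top v_j+W_{ij}^\top B^*_{kg_j^*}.$$
Let $\phi_t(a,b)=(1-t)\psi(a)+t\psi(b)-\psi((1-t)a+tb)$, and define
$$H_i(\xi,\xi')=\max_{0\le t\le1}\sum_{j\ne i}\phi_t\big(\eta_{ij}(\xi),\eta_{ij}(\xi')\big),\qquad D_i(u,k)=\min_{(u',k')\in\Xi,\ k'\ne k}H_i\big((u,k),(u',k')\big).$$
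Thus $H_i$ is the Chernoff information between the two laws of the $i$-th row of $Y$.

Within any fixed distance of $\tau$, the functions $\psi,\psi',\psi''$ are all of exact order $\zeta$. We use this fact repeatedly. In particular,
$$H_i(\xi,\xi')\asymp\zeta\sum_{j\ne i}\big(\eta_{ij}(\xi)-\eta_{ij}(\xi')\big)^2\le Cd.\tag{2.2}$$

To state optimality, we let a vanishing fraction of the nodes change type. Let $m=\lceil n/\sqrt d\rceil$. Let $\mathcal N_n$ be the set of configurations $\boldsymbol\xi=((u_i,g_i))_{i\le n}\in\Xi^n$ that differ from $\boldsymbol\xi^*$ at no more than $m$ nodes. Under $\mathbb P_{\boldsymbol\xi}$ the log-odds are
$$\eta^{\boldsymbol\xi}_{ij}=\tau+u_i^\top S^{-1}u_j+W_{ij}^\top B^*_{g_ig_j}.\tag{2.3}$$
This is again a model with fixed effects of rank at most $r$, and $\boldsymbol\xi=\boldsymbol\xi^*$ gives (2.1). Note that $|\eta^{\boldsymbol\xi}_{ij}-\tau|\le2M^3$.

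## 3 The Estimation Algorithm

Let $W^{(1)},\dots,W^{(p)}$ be the coordinate matrices of the covariates, and let $W^{(0)}=\iota\iota^\top$. The max-norm of a matrix is
$$\gamma_2(F)=\min\big\{\max_j\|x_j\|\max_l\|y_l\|:\ F_{jl}=x_j^\top y_l\big\}.$$
Set $L=7KM^3$ and $\epsilon=(\log n)^{-1/4}$. Run Steps 1–4 for each node $i$. Throughout, $A$ denotes $Y$ with its $i$-th row and column set to zero.

**Step 1: log-odds.** Put $\bar\zeta=n^{-2}(1+\sum_{j,l}A_{jl})$ and $\bar\tau=\log\bar\zeta$. Maximize $\sum_{j<l}\{A_{jl}\eta_{jl}-\psi(\eta_{jl})\}$, to within an additive error of one, over
$$\eta=\bar\tau\iota\iota^\top+\sum_{a=0}^pW^{(a)}\odot F_a,\qquad F_a=F_a^\top,\quad\gamma_2(F_a)\le L.$$
Call the result $\tilde\eta$. The individual matrices $F_a$ are discarded.

**Step 2: separation of slopes and fixed effects.** Restrict $\mathcal F$ to $|\tau'-\bar\tau|\le L$, and discretize $(\tau',S',B')$ and the range of $a_j$ with mesh $\epsilon$. For each grid value of $(\tau',S',B')$, approximately minimize $\sum_{j\ne l}(\eta'_{jl}-\tilde\eta_{jl})^2$ over $(a_j,g'_j)_{j\le n}$ by the algorithm of Lemma B.1. Keep the best fit. Denote it by $(\check\tau,\hat S,\hat a,\hat B,\hat g^{(i)})$ and its log-odds by $\hat\eta$.

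**Step 3: factors.** Let $\hat\Gamma_{jl}=\check\tau+\hat a_j^\top\hat S\hat a_l$, let $\hat\tau$ be the average entry of $\hat\Gamma$, and put $\hat\Theta=\hat\Gamma-\hat\tau\iota\iota^\top$. Let $\hat V$, with $\hat V^\top\hat V=nI_r$, hold eigenvectors for the $r$ eigenvalues of $\hat\Theta$ that are largest in absolute value. Project its $j$-th row onto the ball of radius $M^2$ to obtain $\hat v_j$.

**Step 4: profile likelihood.** For $\xi=(u,k)$ put
$$\hat\eta_{ij}(\xi)=\hat\tau+u^\top\hat v_j+W_{ij}^\top\hat B_{k\hat g_j^{(i)}},\qquad\hat\ell_i(\xi)=\sum_{j\ne i}\{Y_{ij}\hat\eta_{ij}(\xi)-\psi(\hat\eta_{ij}(\xi))\}.$$
Let $h=1/(2+n\bar\zeta)$, and take an $h$-net of $\{\|u\|\le R\}$ with at most $(C/h)^r$ points. Maximize $\hat\ell_i$ over $u$ in the net and $k\in[K]$. Let $\hat k_i$ be the maximizing label.

**Step 5: alignment.** Let $\sigma_i$ be a permutation minimizing the Hamming distance between $\sigma_i\circ\hat g^{(i)}$ and $\hat g^{(1)}$. Return $\hat g_i=\sigma_i(\hat k_i)$.

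The procedure is randomized and runs in polynomial time. Step 1 maximizes a concave function under semidefinite constraints. In Step 2 each node has $O(\epsilon^{-r})$ possible values, so each run in Lemma B.1 enumerates $\exp\{O(\epsilon^{-3}\log^2(1/\epsilon))\}=n^{o(1)}$ candidates. We make no claim that this step is fast in practice.

## 4 Statistical Properties of the Membership Estimator

### 4.1 Upper and Lower Bounds

Let $\delta_n=\min(d,\log n)^{-1/9}$ and $\rho_n=\delta_n+\omega_n(\delta_n)$. Under Assumption 2, $\rho_n\to0$.

**Theorem 4.1.** *Let Assumption 1 hold. There are constants $c,C$ such that, whenever $\rho_n\le c$, the following is true for every $\boldsymbol\xi\in\mathcal N_n$. For a random permutation $\pi$ that does not depend on $i$,*
$$\mathbb P_{\boldsymbol\xi}\big(\hat g_i\ne\pi(g_i)\big)\le\exp\{-D_i(\xi_i)+C\rho_nd\}\qquad\text{for all }i\in[n].$$
*In particular, under Assumption 2 and uniformly over $\mathcal N_n$,*
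$$\mathbb E_{\boldsymbol\xi}\mathcal L(\hat g,g)\le e^{o(d)}\sum_ie^{-D_i(\xi_i)}.$$

The bound adapts to each node's own type and covariates. It covers all degrees, from arbitrarily slow divergence to dense networks.

**Theorem 4.2.** *Let Assumption 1 hold and let $n$ be large. For each $i$ choose types $\xi_i^0,\xi_i^1\in\Xi$ with different labels, and put $\Sigma=\sum_ie^{-H_i(\xi_i^0,\xi_i^1)}$. There is a set $J$ of $m$ nodes with the following property. Draw $\xi_i$ independently and uniformly from $\{\xi_i^0,\xi_i^1\}$ for $i\in J$, and set $\xi_i=\xi_i^*$ otherwise. Then every estimator $\tilde g$, even one that knows all the parameters in (2.1), satisfies*
$$\mathbb E\,\mathcal L(\tilde g,g)\ge e^{-C\sqrt d}\,\Sigma,\qquad\mathbb P\big(\mathcal L(\tilde g,g)=0\big)\le e^{C\sqrt d}/\Sigma+C\zeta.$$

One may take $\xi_i^0=\xi_i^*$ and let $\xi_i^1$ attain $D_i(\xi_i^*)$. Hence no estimator improves the exponent that Theorem 4.1 gives at $\boldsymbol\xi^*$ uniformly over these nearby configurations.

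### 4.2 The Optimal Exponent and the Recovery Threshold

Define $\Sigma_n=\sum_i\exp\{-\min_{\xi\in\Xi}D_i(\xi)\}$.

**Corollary 4.1.** *Under Assumptions 1 and 2,*
$$\inf_{\tilde g}\sup_{\boldsymbol\xi\in\mathcal N_n}\mathbb E_{\boldsymbol\xi}\mathcal L(\tilde g,g)=\Sigma_n\,e^{o(d)},$$
*and $\hat g$ attains this rate. Moreover, for fixed $\varepsilon>0$:*

1. *If $\Sigma_n\le e^{-\varepsilon d}$, then $\inf_{\mathcal N_n}\mathbb P_{\boldsymbol\xi}(\mathcal L(\hat g,g)=0)\to1$.*
2. *If $\Sigma_n\ge e^{\varepsilon d}$, then $\inf_{\mathcal N_n}\mathbb P_{\boldsymbol\xi}(\mathcal L(\tilde g,g)=0)\to0$ for every estimator $\tilde g$.*

The threshold becomes a single number when the design has a limit. Call the design *regular* if three conditions hold.

- $W_{ij}=w(X_i,X_j,e_{ij})$ with $w$ continuous and symmetric in its first two arguments. The $X_i$ lie in a compact Euclidean set $\mathcal X$.
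- The shocks $e_{ij}$, $i<j$, are either absent, or i.i.d. on a compact set and independent of the $X_i$ and the parameters.
- $B^*$ is fixed, and the empirical law of $(X_j,v_j,g_j^*)$ converges weakly to a law $\nu$ whose first marginal $\mu$ has support $\mathcal X$.

Let $(X,v,g)\sim\nu$ and let $e$ be an independent shock. For $\xi=(u,k)$ put $\lambda_{x,\xi}=\exp\{u^\top v+w(x,X,e)^\top B^*_{kg}\}$. Define
$$I=\min_{x\in\mathcal X}\ \min_{\xi,\xi'}\ \max_{0\le t\le1}\ \mathbb E\big[(1-t)\lambda_{x,\xi}+t\lambda_{x,\xi'}-\lambda_{x,\xi}^{1-t}\lambda_{x,\xi'}^{t}\big],\tag{4.1}$$
where $\xi,\xi'$ range over types with different labels.

**Corollary 4.2.** *Let Assumptions 1 and 2 hold in a regular design with $d=\alpha\log n$ for a fixed $\alpha>0$. For almost every realization of the shocks, $\Sigma_n=n^{1-\alpha I+o(1)}$. Exact recovery uniformly over $\mathcal N_n$ is therefore achieved by $\hat g$ if $\alpha I>1$, and is impossible if $\alpha I<1$.*

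We add three comments. First, (4.1) is a Chernoff–Hellinger divergence. The minimum over the fixed-effect components of $\xi$ and $\xi'$ is the cost of not knowing them.

Second, suppose that $X$ is independent of $(v,g)$ and that $\beta^\top w(x,X,e)$ is nonconstant for every $x$ and every $\beta\ne0$. Then $I>0$. Indeed, the minimum is attained, and $I=0$ would force $(u-u')^\top v=w(x,X,e)^\top(B^*_{k'g}-B^*_{kg})$ almost surely. Conditioning on $(v,g)$ rules this out.

Third, take $r=0$, independent fair signs $W_{ij}$, and two communities with slope $b$ within and $-b$ between. Then $I=\cosh b-1$, which agrees with the threshold for the censored block model (Hajek, Wu and Xu, 2016).

## 5 Verification of the Identification Condition

**Proposition 5.1.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

1. *The $W_{ij}$, $i<j$, are drawn independently, possibly conditionally on node characteristics, with covariance matrices at least $M^{-1}I_p$. The conclusion then holds almost surely.*
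2. *The design is regular without shocks, and for each $\beta\ne0$,*
$$\det\big[\beta^\top w(x_a,x'_b)\big]_{a,b\le2r+2}\ne0\quad\text{for $\mu^{4r+4}$-almost every }(x,x').$$
*This holds for $w(x,x')=\|x-x'\|$ in dimension at least two whenever $\mu$ has a density.*
3. *The design is regular, $\mathcal X\subset\mathbb R$, $W_{ij}=|X_i-X_j|$, $\mu$ has no atoms, and $X$ is independent of $(v,g)$ under $\nu$.*

Case 3 contains the simulation designs of MSZ once their Gaussian characteristics are truncated. Example 1 shows that its independence requirement cannot simply be deleted.

We now compare with MSZ, who work with $p=1$. Let $\Gamma_0=\tau\iota\iota^\top+\Theta^*$ and $\Gamma_1=(B^*_{g_i^*g_j^*})_{i,j}$. Let $Q_l$ project onto the orthogonal complement of the column space of $\Gamma_l$, and put $\mathcal P_l\Delta=Q_l\Delta Q_l$ and $\mathcal M_l\Delta=\Delta-\mathcal P_l\Delta$. Their Assumption 4 includes the following requirement, after two of its constants are merged.

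**(RSC)** For every $c_1>0$ there are $\kappa,c_2>0$ such that, with probability tending to one, every pair $(\Delta_0,\Delta_1)$ with $\sum_l\|\mathcal P_l\Delta_l\|_*\le c_1\sum_l\|\mathcal M_l\Delta_l\|_*$ satisfies
$$\|\Delta_0+W\odot\Delta_1\|_F^2\ge\kappa\big(\|\Delta_0\|_F^2+\|\Delta_1\|_F^2\big)-c_2n^2\log n/d.$$

Their other hypotheses imply Assumption 1. They also require that $\Gamma_1/n$ have $K$ singular values bounded away from zero, that $\log n/d$ be below a sufficiently small constant, and (their Assumption 7) that
$$\min_i\lambda_{\min}\Big(\frac1n\sum_{j\ne i}f_{ij}f_{ij}^\top\Big)\ge c_\phi>0,\qquad f_{ij}=(v_j^\top,\,W_{ij}v_{j,1}^\top)^\top.\tag{5.1}$$
Here $v_{j,1}^\top$ is the $j$-th row of $\sqrt n$ times the singular vector matrix of $\Gamma_1$.

**Proposition 5.2.**

1. *Under RSC and the hypotheses just listed, $\mathbb P(\mathcal L(\hat g,g^*)=0)\to1$.*
2. *Suppose $W_{ij}=w(X_i,X_j)$ for i.i.d. random vectors $X_i$ and a measurable $w$ with $|w|\le M$. If $B^*$ is nonsingular and $d/\log n\to\infty$, then RSC fails.*

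Part 1 recovers the exact recovery guarantee of MSZ. They observed that RSC fails for discrete characteristics, and left open whether dyadic shocks are needed in general. Part 2 shows that they are needed whenever $d/\log n\to\infty$.

## 6 Conclusion

When communities determine the slopes and the fixed effects have low rank, the profiled Chernoff information gives both the local minimax error exponent and the threshold for exact recovery. Identification of the slopes is enough to attain these limits in polynomial time. Our analysis keeps the rank, the number of communities and the number of covariates fixed, and it does not settle the boundary case $\alpha I=1$.

# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.1

Fix $\boldsymbol\xi\in\mathcal N_n$, and write $\eta=\eta^{\boldsymbol\xi}$, $P=\mathbb EY$ and $\rho=\rho_n$. Taking $c$ small makes both $d$ and $n$ large. Recall that $d\le e^Mn$.

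**The log-odds.** Let $\|E\|_{\infty\to1}=\max_{s,t\in\{\pm1\}^n}s^\top Et$. Grothendieck's inequality states that $|\langle E,F\rangle|\le2\gamma_2(F)\|E\|_{\infty\to1}$ for real matrices $E,F$.

For fixed $s,t$, the variable $s^\top\{(Y-P)\odot W^{(a)}\}t$ is a sum of independent, centered, bounded terms with total variance at most $Cnd$. Bernstein's inequality and a union bound over $(p+1)4^n$ choices give
$$\max_{0\le a\le p}\|(Y-P)\odot W^{(a)}\|_{\infty\to1}\le nd^{3/4}\tag{A.1}$$
outside an event of probability at most $e^{-cn\sqrt d}$.

Assume (A.1) and fix $i$. Replacing $Y$ by $A$ changes these norms by at most $2Mn$. Since $|\log(P_{jl}/\zeta)|\le5M^3$ for $j\ne l$, the case $a=0$ yields $|\bar\tau-\tau|\le6M^3$.

The fixed effects in (2.3) have max-norm at most $M^3$, and each slope matrix has max-norm at most $\sqrt KM$. Thus $\eta$ is feasible in Step 1. Near-optimality of $\tilde\eta$, the bound $\psi''\ge c\zeta$ and Grothendieck's inequality give
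$$c\zeta\sum_{j<l}(\tilde\eta_{jl}-\eta_{jl})^2\le1+\sum_{j<l}(A_{jl}-P_{jl})(\tilde\eta_{jl}-\eta_{jl})\le Cnd^{3/4}.$$
The diagonal contributes $O(n)$ to $\|\tilde\eta-\eta\|_F^2$, and $\|\eta-\eta^*\|_F^2\le Cmn$. Therefore $\|\tilde\eta-\eta^*\|_F^2\le Cn^2d^{-1/4}$.

Rounding the parameter of (2.1) to the grid of Step 2 changes each log-odds by at most $C\epsilon$. The summands of the objective in that step are bounded by a constant. Lemma B.1 therefore gives
$$\|\hat\eta-\tilde\eta\|_F^2\le\|\eta^*-\tilde\eta\|_F^2+C\epsilon n^2,$$
except with conditional probability $2^{-n^2}$. In that case $\|\hat\eta-\eta^*\|_F\le Cn\min(d,\log n)^{-1/8}\le\delta_nn$.

Let $\mathcal G_i$ be the event that the $i$-th run satisfies $|\bar\tau-\tau|\le6M^3$ and $\|\hat\eta-\eta^*\|_F\le\delta_nn$. We have shown that
$$\mathbb P\Big(\bigcup_i\mathcal G_i^c\Big)\le e^{-cn\sqrt d}.\tag{A.2}$$
The event $\mathcal G_i$ and the outputs of Steps 1–3 depend only on $A$ and the algorithm's randomness. They are therefore independent of the $i$-th row of $Y$.

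**The nuisance parameters.** Work on $\mathcal G_i$. By the definition of $\omega_n$, the fitted slopes are within $\rho n$ of the slopes in (2.1) in Frobenius norm. Lemma B.2 gives a permutation $\pi_i$ with
$$\max_{k,l}\|\hat B_{\pi_i(k)\pi_i(l)}-B^*_{kl}\|\le C\rho,\qquad\#\{j:\hat g_j^{(i)}\ne\pi_i(g_j^*)\}\le C\rho^2n.\tag{A.3}$$
Subtracting the covariate terms from $\hat\eta-\eta^*$ gives $\|\hat\Gamma-\tau\iota\iota^\top-\Theta^*\|_F\le C\rho n$. By the normalization of $\Theta^*$, it follows that $|\hat\tau-\tau|\le C\rho$ and $\|\hat\Theta-\Theta^*\|_F\le C\rho n$.

Let $\Pi=\hat V\hat V^\top/n$. Since $\Pi\hat\Theta$ is a best rank-$r$ approximation of $\hat\Theta$,
$$\frac{\sqrt n}{M}\|(I_n-\Pi)V\|_F\le\|(I_n-\Pi)\Theta^*\|_F\le2\|\hat\Theta-\Theta^*\|_F\le C\rho n.$$
If $\theta_a$ are the principal angles between the column spaces of $\hat V$ and $V$, then
$$\min_{O^\top O=I_r}\|\hat V-VO\|_F^2=2n\sum_a(1-\cos\theta_a)\le2n\sum_a\sin^2\theta_a=2\|(I_n-\Pi)V\|_F^2.$$
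The rows of $VO$ lie in the ball of radius $M^2$, so the projection in Step 3 cannot increase the error. Hence $\sum_j\|\hat v_j-O^\top v_j\|\le C\rho n$ for the minimizing $O$.

The map $\mathcal T(u,k)=(O^\top u,\pi_i(k))$ is a bijection of $\Xi$. The preceding bounds give
$$\sum_j\sup_{\xi\in\Xi}|\hat\eta_{ij}(\mathcal T\xi)-\eta_{ij}(\xi)|\le C\rho n.\tag{A.4}$$
All these log-odds lie within $C$ of $\tau$, and $h\asymp1/d$.

**The profile likelihood.** Condition on the outputs of Steps 1–3, on the event $\mathcal G_i$. Let $\xi^\circ$ be the net point nearest to $\mathcal T\xi_i$ among those with label $\pi_i(g_i)$. If $\hat k_i\ne\pi_i(g_i)$, then $\hat\ell_i(\xi')\ge\hat\ell_i(\xi^\circ)$ for some net point $\xi'$ with another label.

Fix such a point, and put $a_j=\eta_{ij}^{\boldsymbol\xi}$, $b_j=\hat\eta_{ij}(\xi^\circ)$ and $b_j'=\hat\eta_{ij}(\xi')$. For $t\in[0,1]$, Markov's inequality gives
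$$\log\mathbb P\big(\hat\ell_i(\xi')\ge\hat\ell_i(\xi^\circ)\big)\le\sum_{j\ne i}\Big[\psi\big(a_j+t(b_j'-b_j)\big)-\psi(a_j)-t\{\psi(b_j')-\psi(b_j)\}\Big].$$
Each summand is $C\zeta$-Lipschitz in $(a_j,b_j,b'_j)$ on the relevant range. Replace $a_j$ and $b_j$ by $\eta_{ij}(\xi_i)$, and replace $b_j'$ by $\eta_{ij}(\mathcal T^{-1}\xi')$. At most $m$ of the $a_j$ change. By (A.4), the sum changes by at most $C\zeta(m+hn+\rho n)\le C\rho d$.

After the replacement, the sum equals
$$-\sum_{j\ne i}\phi_t\big(\eta_{ij}(\xi_i),\eta_{ij}(\mathcal T^{-1}\xi')\big).$$
For the best $t$ this is $-H_i(\xi_i,\mathcal T^{-1}\xi')\le-D_i(\xi_i)$. There are at most $K(Cd)^r\le e^{C\rho d}$ net points, so
$$\mathbb P\big(\mathcal G_i,\ \hat k_i\ne\pi_i(g_i)\big)\le\exp\{-D_i(\xi_i)+C\rho d\}.\tag{A.5}$$

**Alignment.** On $\bigcap_i\mathcal G_i$, (A.3) shows that $\pi_1\pi_i^{-1}$ gives Hamming distance at most $C\rho^2n$ in Step 5. Every other permutation gives at least $n/M-C\rho^2n$. Thus $\sigma_i=\pi_1\pi_i^{-1}$.

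Take $\pi=\pi_1$ on this event, and the identity otherwise. Since $D_i\le Cd$ and $d=o(n\sqrt d)$, the bound (A.2) is at most $e^{-D_i(\xi_i)}$. Adding it to (A.5) proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Write $H_i=H_i(\xi_i^0,\xi_i^1)$, and let $J$ contain $m$ nodes with the smallest $H_i$. Then $\sum_{i\in J}e^{-H_i}\ge d^{-1/2}\Sigma$.

We first remove the permutation from the loss. Relabel $\tilde g$ so as to minimize its Hamming distance from $g^*$, and let $N$ be the number of errors it then makes on $J$. We claim that $N\le\mathcal L(\tilde g,g)$. This is clear if $\mathcal L\ge m$. If $\mathcal L<m$, the relabeling that attains $\mathcal L$ is within $2m$ of $g^*$, while every other relabeling is at distance at least $n/M-2m>2m$. The two relabelings then coincide, which proves the claim.

Next we remove the dependence among the nodes of $J$. Let $\bar p=\Lambda(\tau+2M^3)$, which bounds every link probability. Draw an Erdős–Rényi graph $G$ on $J$ with parameter $\bar p$, independently of the types. Generate the links inside $J$ by keeping each edge $ij$ of $G$ with probability $\Lambda(\eta_{ij}^{\boldsymbol\xi})/\bar p$. This does not change the law of $Y$.

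Let $J_0$ be the set of isolated vertices of $G$. Reveal $G$ and the types outside $J_0$ to the estimator. Given this information, the pairs $(\xi_i,(Y_{ij})_{j\notin J})$, $i\in J_0$, are independent of each other and of the remaining data.

Let $\beta_i$ be the Bayes error for deciding between $\xi_i^0$ and $\xi_i^1$ from $(Y_{ij})_{j\notin J}$, and put $Z=\sum_{i\in J_0}\beta_i$. Then
$$\mathbb EN\ge\mathbb EZ,\qquad\mathbb P(N=0)\le\mathbb E\prod_{i\in J_0}(1-\beta_i)\le\mathbb Ee^{-Z}.$$
Since $\phi_t\ge0$, dropping coordinates cannot increase Chernoff information. Lemma B.3 therefore gives $\beta_i\ge\frac12e^{-H_i-C\sqrt d}$. A vertex is isolated with probability $q=(1-\bar p)^{m-1}\ge e^{-C\sqrt d}$. Hence $\mathbb EZ\ge e^{-C\sqrt d}\Sigma$, which is the first assertion.

Two isolation indicators have covariance $q^2\bar p/(1-\bar p)\le C\zeta q^2$. Thus $\operatorname{Var}Z\le\mathbb EZ+C\zeta(\mathbb EZ)^2$. By Chebyshev's inequality,
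$$\mathbb Ee^{-Z}\le\mathbb P(Z\le\mathbb EZ/2)+e^{-\mathbb EZ/2}\le6/\mathbb EZ+C\zeta.$$
This gives the second assertion. ∎

### A.3 Proofs of Corollaries 4.1 and 4.2

The upper bounds in Corollary 4.1 follow from Theorem 4.1 and Markov's inequality. For the lower bounds, apply Theorem 4.2 to pairs that minimize $H_i$, so that $\Sigma=\Sigma_n$. If $\Sigma_n\ge e^{\varepsilon d}$, then $d\le\varepsilon^{-1}\log n$ because $\Sigma_n\le n$. Hence $\zeta\to0$, as required.

For Corollary 4.2, let $I(x)$ denote (4.1) without the minimum over $x$. It is continuous in $x$. Uniformly for bounded $s$, we have $\psi(\tau+s)=\zeta e^s(1+O(\zeta))$. Up to $o(1)$, the sum in the definition of $H_i$, divided by $d$, is therefore the average over $j$ of the integrand in (4.1) at $x=X_i$.

These integrands are uniformly continuous on a compact set. Apply Hoeffding's inequality with a union bound over $i$ and a finite net of $(\xi,\xi',t)$, and then the Borel–Cantelli lemma. This integrates out the shocks with a uniform $o(1)$ error, almost surely. Weak convergence is uniform over a bounded equicontinuous family, so
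$$\max_i\big|d^{-1}\min_\xi D_i(\xi)-I(X_i)\big|\to0.$$
Since $\mu$ has full support, every neighborhood of a minimizer of $I(x)$ contains a positive fraction of the nodes. Hence $\Sigma_n=n^{1-\alpha I+o(1)}$, and Corollary 4.1 applies. ∎

### A.4 Proof of Proposition 5.1

In all cases, $\|\eta'-\eta^*\|_F\le n$ implies $|\tau'-\tau|\le C$.

**Case 1.** Fix two nonrandom parameters in $\mathcal F$ whose intercepts differ by at most $C$. Write the difference of their log-odds as $\Delta_{0,ij}+W_{ij}^\top\Delta_{1,ij}$. Then
$$\mathbb E\sum_{i<j}(\Delta_{0,ij}+W_{ij}^\top\Delta_{1,ij})^2\ge M^{-1}\sum_{i<j}\|\Delta_{1,ij}\|^2.$$
By Hoeffding's inequality, the sum deviates from its mean by more than $n^{7/4}$ with probability at most $2e^{-cn^{3/2}}$.

Such differences are described by $O(n)$ bounded real numbers and $2n$ labels. A grid of mesh $1/n$ has $e^{O(n\log n)}$ points, and rounding changes the sums by $O(n)$. By a union bound and the Borel–Cantelli lemma, almost surely $\omega_n(\delta)^2\le C\delta^2+Cn^{-1/4}$ for all $\delta\le1$ and all large $n$.

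**A limiting identity for Cases 2 and 3.** Suppose Assumption 2 fails. Along a subsequence, there are parameters in $\mathcal F$ with $\|\eta'-\eta^*\|_F=o(n)$ whose slopes stay at distance at least $\varepsilon n$ from the true slopes.

Pass to a further subsequence along which $\tau'-\tau\to t_0$, the matrices $S,S',B'$ converge, and the empirical law of $(X_i,v_i,g_i^*,a_i,g_i')$ converges to a law $\bar\nu$. We keep the same symbols for the limits. By continuity, any two points $z=(x,v,k,a,k')$ and $\tilde z$ in the support of $\bar\nu$ satisfy
$$t_0+a^\top S'\tilde a-v^\top S\tilde v=w(x,\tilde x)^\top(B^*_{k\tilde k}-B'_{k'\tilde k'}).\tag{A.6}$$
Moreover, $B^*_{k\tilde k}\ne B'_{k'\tilde k'}$ with positive $\bar\nu\otimes\bar\nu$ probability.

Let $\mu_{kk'}$ be the $x$-marginal of $\bar\nu$ restricted to the labels $(k,k')$, and let $E_{kk'}$ be its support. Since $\mu_{kk'}\le\mu$, a nonempty $E_{kk'}$ has positive $\mu$-measure. The left side of (A.6) is a kernel of rank at most $2r+1$. With $q=2r+2$ and $\beta=B^*_{kl}-B'_{k'l'}$, it follows that
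$$\det[\beta^\top w(x_a,x_b')]_{a,b\le q}=0\quad\text{whenever all }x_a\in E_{kk'}\text{ and all }x_b'\in E_{ll'}.\tag{A.7}$$

**Case 2.** For some choice of labels, both sets in (A.7) are nonempty and $\beta\ne0$. This contradicts the hypothesis.

For the statement on distances, recall that real numbers $x_1<\dots<x_q$ satisfy
$$\det[|x_a-x_b|]=(-1)^{q-1}2^{q-2}(x_q-x_1)\prod_{a<q}(x_{a+1}-x_a)\ne0.\tag{A.8}$$
In dimension at least two, the set $\{x_a\ne x_b'\text{ for all }a,b\}$ is open, dense and connected, and $\det[\|x_a-x'_b\|]$ is real analytic on it. By continuity and (A.8), applied to collinear points, this function is not identically zero. Its zero set is therefore Lebesgue null.

**Case 3.** By (A.7) and (A.8), $E_{kk'}\cap E_{ll'}$ is finite whenever $B^*_{kl}\ne B'_{k'l'}$. Fix $x$ outside these finite sets, and let $\mathcal R_x=\{(k,k'):x\in E_{kk'}\}$. Then $B^*_{kl}=B'_{k'l'}$ for all $(k,k'),(l,l')\in\mathcal R_x$.

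By independence, $\sum_{k'}\mu_{kk'}$ is a positive multiple of $\mu$, so every $k$ occurs in $\mathcal R_x$. The rows of $B^*$ are distinct, so no $k'$ is paired with two values of $k$. Thus $\mathcal R_x$ is the graph of a permutation. Some permutation occurs on a set $E$ with $\mu(E)>0$. Relabel the alternative so that this permutation is the identity. Then $B'=B^*$, and every support point with $x\in E$ has $k'=k$.

Let $\mathcal S\subset\mathbb R^r$ be the span of the $a$-coordinates of the support points with $x\in E$. For two such points, (A.6) reads
$$a^\top S'\tilde a=v^\top S\tilde v-t_0.$$
By independence, $\mathbb E[vv^\top\mid x\in E]=I_r$, and $S$ is invertible. This has two consequences:

- The bilinear form $S'$ has rank at least $r-1$ on $\mathcal S$.
- For each $b\in\mathcal S$, $b^\top S'\tilde a$ is a function of $\tilde v$ alone on $\{\tilde x\in E\}$.

Since the slopes differ with positive probability, some support point $z$ has $k'\ne k$. For this $z$ and $\tilde x\in E$, (A.6) gives
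$$a^\top S'\tilde a=v^\top S\tilde v-t_0+|x-\tilde x|\,(B^*_{k\tilde k}-B^*_{k'\tilde k}).$$
The last coefficient is nonzero for some $\tilde k$. Given $(\tilde v,\tilde k)$ and $\tilde x\in E$, the law of $\tilde x$ has no atoms. So the right side is not a function of $\tilde v$ alone.

Therefore the functional $a^\top S'$ on $\mathcal S$ is not of the form $b^\top S'$ with $b\in\mathcal S$. It follows that $a\notin\mathcal S$, so $\dim\mathcal S\le r-1$. It also follows that $S'$ is degenerate on $\mathcal S$, because a nondegenerate form represents every functional. Its rank on $\mathcal S$ is then at most $r-2$, a contradiction. ∎

### A.5 Proof of Proposition 5.2

In this proof, constants may also depend on those in the hypotheses of MSZ.

**Part 1.** For $k\ne k'$, write $B^*_{kg_j^*}-B^*_{k'g_j^*}=b^\top v_{j,1}$. Then
$$\|b\|^2=\frac1n\sum_j(B^*_{kg_j^*}-B^*_{k'g_j^*})^2\ge M^{-3}.$$
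By (2.2) and (5.1), $D_i(\xi)\ge c_0d$ for some $c_0>0$ and all $i,\xi$.

Fix $\varepsilon\in(0,1)$. Take a parameter in $\mathcal F$ with $\|\eta'-\eta^*\|_F\le\delta_nn$, and write $\eta'-\eta^*=\Delta_0+W\odot\Delta_1$, where $\Delta_1$ is the difference of the slope matrices. Suppose that $\|\Delta_1\|_F\ge\varepsilon n$.

Let $\sigma n$ be a lower bound on the nonzero singular values of $\Gamma_1$. In a basis adapted to its column space,
$$\Gamma_1+\Delta_1=\begin{pmatrix}G+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},$$
where $G$ is the nonsingular $K\times K$ block of $\Gamma_1$. This matrix has rank at most $K$. If $\|\mathcal M_1\Delta_1\|_F\le\sigma n/2$, then $E_{22}=E_{21}(G+E_{11})^{-1}E_{12}$, and so $\|E_{22}\|_F\le\|\mathcal M_1\Delta_1\|_F$. In either case, $\|\mathcal M_1\Delta_1\|_F\ge\min(\sigma,\varepsilon)n/2$.

Both $\Delta_0$ and $\Delta_1$ have bounded rank and bounded entries, so their nuclear norms are at most $Cn$. The pair thus meets the condition in RSC with a constant $c_1$ depending on $\varepsilon$. RSC then gives
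$$\kappa\varepsilon^2\le\delta_n^2+c_2\log n/d.$$
This is false for large $n$ once $\log n/d$ is below a small constant. Hence $\rho_n\le2\varepsilon$ with probability tending to one.

Choose $\varepsilon$ small enough that Theorem 4.1 applies with $C\rho_n\le c_0/2$. The probability of any error is then at most $ne^{-c_0d/2}+o(1)$, which vanishes when $\log n/d\le c_0/4$.

**Part 2.** Suppose RSC holds, and let $\kappa$ correspond to $c_1=M$. Let $\mu$ be the law of $X_1$. Since $L^2(\mu)$ is separable, there is a point $x_0$ for which
$$E=\{x:\|w(x,\cdot)-w(x_0,\cdot)\|_{L^2(\mu)}^2\le\kappa/2\}$$
has positive measure. Define the rank-one matrices
$$\Delta_{1,ij}=\mathbf 1\{X_i\in E\},\qquad\Delta_{0,ij}=-\mathbf 1\{X_i\in E\}\,w(x_0,X_j).$$
As $B^*$ is nonsingular, $\iota$ lies in the column space of $\Gamma_1$. Hence $\mathcal P_1\Delta_1=0$, and
$$\|\mathcal P_0\Delta_0\|_*\le\|\Delta_0\|_*\le M\|\Delta_1\|_*=M\|\mathcal M_1\Delta_1\|_*.$$
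So RSC applies to this pair. By the law of large numbers for U-statistics, $n^{-2}\|\Delta_0+W\odot\Delta_1\|_F^2$ converges almost surely to a limit of at most $\kappa\mu(E)/2$. But $n^{-2}\|\Delta_1\|_F^2\to\mu(E)$ and $\log n/d\to0$. This contradicts RSC. ∎

## B Some Technical Lemmas

The first lemma adapts the sampling argument of Goldreich, Goldwasser and Ron (1998).

**Lemma B.1.** *Let $\mathcal A$ have $q$ elements. Let $f_{jl}:\mathcal A^2\to[0,1]$ satisfy $f_{jl}(a,b)=f_{lj}(b,a)$ and $f_{jj}=0$, and put $F(x)=\sum_{j,l}f_{jl}(x_j,x_l)$. For $1/n\le\epsilon\le1$, let $T=\lceil1/\epsilon\rceil$ and $s=\lceil\epsilon^{-2}\log(2q)\rceil$. A randomized algorithm with running time $q^{Ts}\operatorname{poly}(n,q,s)$ returns $x\in\mathcal A^n$ with $F(x)\le\min F+20\epsilon n^2$, with probability at least $1-2^{-n^2}$.*

**Proof.** Split $[n]$ into blocks $I_1,\dots,I_T$ of size at most $2\epsilon n$. Draw independent uniform indices $l_{tb}\in[n]$ for $t\le T$ and $b\le s$. For each array $(a_{tb})\in\mathcal A^{Ts}$, form a candidate by setting
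$$x_j=\arg\min_{a}\sum_{b\le s}f_{jl_{tb}}(a,a_{tb}),\qquad j\in I_t,$$
with a fixed rule for ties. Keep the best candidate.

Let $x^0$ minimize $F$. Obtain $x^t$ from $x^{t-1}$ by applying the displayed rule on $I_t$ with $a_{tb}=x^{t-1}_{l_{tb}}$. Then $x^T$ is one of the candidates. Put $\varphi_j(a)=\sum_lf_{jl}(a,x_l^{t-1})$. Separating the pairs inside $I_t$ gives
$$F(x^t)-F(x^{t-1})\le2\sum_{j\in I_t}\{\varphi_j(x_j^t)-\varphi_j(x_j^{t-1})\}+3|I_t|^2.$$
The $t$-th sample is independent of $x^{t-1}$. By the maximal form of Hoeffding's inequality,
$$\mathbb E\max_a\Big|\frac ns\sum_bf_{jl_{tb}}(a,x^{t-1}_{l_{tb}})-\varphi_j(a)\Big|\le n\sqrt{\frac{\log(2q)}{2s}}\le\epsilon n.$$
Each term in braces therefore has mean at most $2\epsilon n$. Summing over $t$ gives $\mathbb EF(x^T)\le\min F+10\epsilon n^2$. By Markov's inequality, one run succeeds with probability at least $1/2$. Return the best of $n^2$ independent runs. ∎

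**Lemma B.2.** *Let Assumption 1.3 hold, and suppose that $g'\in[K]^n$ and*
$$\sum_{j,l}\|B'_{g'_jg'_l}-B^*_{g^*_jg^*_l}\|^2\le\rho^2n^2,\qquad\rho\le1/(4M^2K).$$
*Then some permutation $\pi$ satisfies $\|B'_{\pi(k)\pi(l)}-B^*_{kl}\|\le MK\rho$ for all $k,l$, and $\#\{j:g'_j\ne\pi(g_j^*)\}\le4M^3K\rho^2n$.*

**Proof.** For each $k$, choose $\pi(k)$ so that $N_k=\{j:g_j^*=k,\ g_j'=\pi(k)\}$ has at least $n/(MK)$ elements. Restricting the sum to $N_k\times N_l$ gives the first bound. If $\pi(k)=\pi(k')$ for $k\ne k'$, then $\max_l\|B^*_{kl}-B^*_{k'l}\|\le2MK\rho<1/M$, which is impossible. So $\pi$ is a permutation.

Suppose $g_j^*=k$ and $g_j'=\pi(k')$ with $k'\ne k$. Choose $l$ with $\|B^*_{kl}-B^*_{k'l}\|\ge1/M$. Each pair in $\{j\}\times N_l$ contributes at least $1/(4M^2)$ to the sum. Thus each such $j$ contributes at least $n/(4M^3K)$, which gives the second bound. ∎

The last lemma is the classical tilting bound for testing two simple hypotheses.

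**Lemma B.3.** *Let $P_0,P_1$ be products of at most $n$ Bernoulli laws, with log-odds $a_j,b_j$ within $2M^3$ of $\tau$. Let $H=\max_{0\le t\le1}\sum_j\phi_t(a_j,b_j)$. Then*
$$\sum_y\min\{P_0(y),P_1(y)\}\ge e^{-H-C\sqrt d}.$$

**Proof.** We may assume $P_0\ne P_1$. The function $\sum_j\phi_t(a_j,b_j)=-\log\sum_yP_0^{1-t}(y)P_1^t(y)$ is strictly concave and vanishes at $0$ and $1$. Its maximizer $t$ is therefore interior.

The law $P_t=e^HP_0^{1-t}P_1^t$ has independent coordinates with log-odds $(1-t)a_j+tb_j$. Under it, $U=\log(P_1/P_0)$ has mean zero by the first-order condition, and variance at most $Cd$. By Jensen's inequality,
$$\sum_y\min(P_0,P_1)=e^{-H}\,\mathbb E_t\min\{e^{-tU},e^{(1-t)U}\}\ge e^{-H-\mathbb E_t|U|}\ge e^{-H-C\sqrt d}.\qquad∎$$

## References

Abbe, E., A. S. Bandeira and G. Hall (2016). Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory* 62.

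Abbe, E. and C. Sandon (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *Proceedings of FOCS*.

Arora, S., D. Karger and M. Karpinski (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58.

Arts, L. (2026). A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Cai, T. T. and W.-X. Zhou (2013). A max-norm constrained minimization approach to 1-bit matrix completion. *Journal of Machine Learning Research* 14.

Chernozhukov, V., C. Hansen, Y. Liao and Y. Zhu (2018). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Dreveton, M., E. S. Liu, M. Grossglauser and P. Thiran (2025). Optimal graph clustering without edge density signals. arXiv:2510.21669.

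Esmaeili, M. and A. Nosratinia (2023). Community detection with known, unknown, or partially known auxiliary latent variables. arXiv:2301.04088.

Fan, J., J. Ge and J. Hou (2025). Covariates-adjusted mixed-membership estimation: a novel network model with optimal guarantees. arXiv:2502.06671.

Gao, C., Z. Ma, A. Y. Zhang and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research* 18.

Gao, C., Z. Ma, A. Y. Zhang and H. H. Zhou (2018). Community detection in degree-corrected block models. *Annals of Statistics* 46.

Gao, F., Z. Ma and H. Yuan (2022). Community detection in sparse latent space models. *Journal of Machine Learning Research* 23(322).

Gaudio, J. and A. Jin (2026). Exact recovery in the geometric hidden community model. arXiv:2601.17591.

Goldreich, O., S. Goldwasser and D. Ron (1998). Property testing and its connection to learning and approximation. *Journal of the ACM* 45.

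Guédon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

Hajek, B., Y. Wu and J. Xu (2016). Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Transactions on Information Theory* 62.

Huang, S., J. Sun and Y. Feng (2018). Pairwise covariates-adjusted block model for community detection. arXiv:1807.03469.

Kitamura, Y. and L. Laage (2024). Estimating stochastic block models in the presence of covariates. arXiv:2402.16322.

Ma, S., L. Su and Y. Zhang (2022). Detecting latent communities in network formation models. *Journal of Machine Learning Research* 23(310). Statement numbers refer to arXiv:2005.03226.

Ma, Z., Z. Ma and H. Yuan (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research* 21.

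Moon, H. R. and M. Weidner (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

Yun, S.-Y. and A. Proutière (2016). Optimal cluster recovery in the labeled stochastic block model. *Advances in Neural Information Processing Systems* 29.

Zeleneev, A. and W. Zhang (2025). Tractable estimation of nonlinear panels with interactive fixed effects. arXiv:2511.15427.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44.
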